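# SHARP LIMITS FOR SELECTING THE LINEAR LAGS OF A PARTIALLY LINEAR ARCH MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how small a coefficient can be selected in the linear component of a partially linear ARCH model. The nonparametric component is bounded above and away from zero. The innovations are i.i.d., with all moments finite and a bounded, continuous, positive density that has finite Fisher information for scale. Fix a stationary model with $m\ge1$ active linear lags whose squares have tail index $\kappa$. We prove that the variance-weighted regressor of an inactive lag has tail exponent $\alpha=\kappa+m/2$ if the lag is a multiple of the greatest common divisor of the active lags, and $\alpha=\kappa$ otherwise. The smallest detectable coefficient of that lag is $n^{-1/\min(\alpha,2)+o(1)}$ when the nonparametric component is known. It is $n^{-1/\min(\alpha,\kappa+2)+o(1)}$ when that component is unknown and may involve the same lag. One selector attains the second rate, also for several weak lags of a common order, and it needs no moment condition on the observations, no smoothness and no initial variance estimate. When $\alpha<2$ the two exponents agree and the rate is faster than $n^{-1/2}$.

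**Key words and phrases:** ARCH, heavy tails, lower bound, Menger's theorem, partially linear model, subset selection.

## 1. Introduction

Cross validation is a standard way of selecting regressors. Consistency was established by Shao (1993) for linear models, by Yao and Tong (1994) for nonparametric regression, and by Gao and Tong (2004) for partially linear models. Avramidis (2005) proposed a two-step procedure and, in his Section 5, extended it to a partially linear ARCH model. There the squared observations are regressed on their lags, with weights taken from an initial variance estimate, and consistency is said to depend on the rate of that estimate. His coefficients are fixed. His assumptions include bounded regressors and sixth moments, which for squared observations means $EY_t^{12}<\infty$. Selection in related volatility models with exogenous covariates is studied by Zambom and Wang (2026) and Zambom and Saunders (2026).

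Moment conditions also arise in the parametric theory. At an active lag, the regressor divided by the conditional variance is bounded, which is why weighted least squares works well (Bose and Mukherjee (2003)). At an inactive lag it is unbounded. Francq and Zakoïan (2007) pointed out that the information matrix may then fail to exist. They derived the limit law of the quasi-likelihood estimator, in the pure ARCH case under a sixth moment, and Francq and Zakoïan (2009) studied tests against alternatives of order $n^{-1/2}$. Self-weighting (Ling (2007), Jiang, Li and Zhu (2020)) relaxes the moment conditions and again gives the rate $n^{-1/2}$. To our knowledge, neither the exact moment condition at an inactive lag nor the best rate of selection is known, even for the linear ARCH model.

In this paper we find both, for a bounded nonparametric component and i.i.d. innovations with a regular positive density and all moments. Suppose that $m$ lags are active and that they have no common divisor. We show that the information at an inactive lag is finite exactly when $m\ge4$ or $E|Y_t|^{4-m}<\infty$, so each active lag saves one moment. We then prove lower bounds for all selection procedures, and construct a selector that attains the optimal exponent when the nonparametric component is unknown. Ignorance of that component costs nothing in the exponent exactly when the information is infinite. For example, in the integrated ARCH(1) model the limit for detecting a second lag is $n^{-2/3}$, whether the nonparametric component is known or not.

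Several ideas have precedents. Heavy tails are known to speed up estimation in linear autoregressions (Hannan and Kanter (1977)), and Chamberlain (1986) discussed identification from extreme regressors. Janssen and Drees (2016) obtained joint tail exponents in stochastic volatility models from an optimization problem. The new step here is a count of disjoint paths in the graph of active lags.

## 2. Model and Moments of the Weighted Regressors

Fix $P\ge1$, put $X_t=(Y_{t-1}^2,\dots,Y_{t-P}^2)^T$, and consider

$$Y_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=X_t^T\theta+g(Y_{t-1},\dots,Y_{t-P}),\qquad \theta\in[0,\infty)^P. \tag{1}$$

The linear lags are the indices $i$ with $\theta_i>0$. The function $g$ may ignore any of its arguments. Thus every lag is a candidate for both components, as in Examples 1 and 3 of Avramidis (2005).

**A1** The function $g$ belongs to the class $\mathcal G$ of measurable functions with $g_-\le g\le g_+$, where $0<g_-<g_+<\infty$ are fixed.

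**A2** The $\epsilon_t$ are i.i.d., and $\epsilon_t$ is independent of the past $\mathcal F_{t-1}$. They have mean zero, variance one and all moments finite. Their density $\varphi$ is bounded, continuous and strictly positive.

**A3** The reference vector $\theta^0\ne0$ is such that (1), with $\theta=\theta^0$ and $g\equiv1$, has a strictly stationary solution. Equivalently, its top Lyapunov exponent is negative (Bougerol and Picard (1992)).

The squares of the solution in A3 have a tail of exact order $x^{-\kappa}$ for some $\kappa>0$; see Lemma 1 in the Appendix.

**Definition 1.** Let $M=\{i:\theta_i^0>0\}$, $m=|M|$, $p=\max M$ and $d=\gcd M$. For $j\in\{1,\dots,P\}\setminus M$, let $\nu_j=m/2$ if $d$ divides $j$, and $\nu_j=0$ otherwise. Put

$$\alpha_j=\kappa+\nu_j,\qquad \gamma_j=\min(\alpha_j,\kappa+2).$$

**Remark 1.** Assumption A3 allows any $\kappa>0$, so no prescribed moment of $Y_t$ need exist. The vector $\theta$ is identified because $g$ is bounded and $X_t$ has full support.

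With ideal weights, the regressor for lag $j$ is $\xi_{t,j}=Y_{t-j}^2/\sigma_t^2$. The Fisher information for $\theta_j$ is a constant multiple of $E\xi_{t,j}^2$.

**Theorem 1.** *Assume* A1–A3, *and let $Y_t$ be a strictly stationary solution of* (1) *with $\theta=\theta^0$. For $j\notin M$ and $r>0$,*

$$E\xi_{t,j}^r<\infty\quad\text{if and only if}\quad r<\alpha_j .$$

*Moreover, $\Pr(\xi_{t,j}>x)=x^{-\alpha_j+o(1)}$ as $x\to\infty$.*

All proofs are in the Appendix.

**Remark 2.** In a stationary solution, $E|Y_t|^a<\infty$ exactly when $0\le a<2\kappa$. So if $d$ divides $j$, then $E\xi_{t,j}^r<\infty$ exactly when $m\ge2r$ or $E|Y_t|^{2r-m}<\infty$. The reason is that a large past value reaches time $t$ along $m$ disjoint chains of active lags. For $\sigma_t^2$ to stay small, each chain must meet a small innovation, and $\epsilon_t^2\le1/x$ has probability of order $x^{-1/2}$.

## 3. Lower Bounds for the Parametric Component

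From now on we observe $Y_1,\dots,Y_n$, generated by (1) from the starting values $Y_t=0$, $t\le0$. Their law is $\mathbb P_{\theta,g}$. We write $\|\cdot\|_{TV}$ for total variation distance and $e_j$ for the $j$th unit vector. The lower bounds need one more condition, which the normal density satisfies.

**B1** The density $\varphi$ is absolutely continuous and $\int\{1+y\varphi'(y)/\varphi(y)\}^2\varphi(y)\,dy<\infty$.

**Theorem 2.** *Assume* A1–A3 *and* B1. *Let $j\notin M$ and $b=n^{-\beta}$.*

(a) *If $\beta>1/\min(\alpha_j,2)$, then $\|\mathbb P_{\theta^0,g}-\mathbb P_{\theta^0+be_j,g}\|_{TV}\to0$.*

(b) *If $\beta>1/\gamma_j$, then there are smooth functions $\tau_n\ge0$ of $Y_{t-j}$ alone, tending to zero uniformly together with each of their derivatives, such that*

$$\|\mathbb P_{\theta^0,g+\tau_n}-\mathbb P_{\theta^0+be_j,g}\|_{TV}\to0 .$$

In either case, the probabilities that a procedure selects the wrong linear lags under the two laws have sum at least $1-o(1)$. This includes weighted cross validation with any initial variance estimate. Part (a) applies even if $g$ and the other coefficients are known. In part (b), lag $j$ moves from one component to the other, and no amount of smoothness of $g$ removes the obstruction.

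## 4. Selection of the Parametric Component

We group observations whose lagged squares have the same orders of magnitude. Within a group, $\sigma_t^2$ varies by a bounded factor, so weights are unnecessary.

Let $k_0$ be the least integer with $2^{k_0}\ge2P$. For $l\in\mathbb Z^P$ put

$$B(l)=\prod_{i=1}^P[2^{l_i},2^{l_i+1}),\qquad B_h(l)=B(l+k_0e_h),\quad h=1,\dots,P .$$

Let $N_h$ be the number of $t\le n$ with $X_t\in B_h(l)$. Let $\bar X_h$ and $\bar R_h$ be the averages of $X_t$ and $Y_t^2$ over these times. Write $N(l)=\min_hN_h$ and $\bar R(l)=\max_h\bar R_h$. If $N(l)\ge1$, define $\hat\theta(l)$ by

$$\bar X_h^T\hat\theta(l)=\bar R_h,\qquad h=1,\dots,P. \tag{2}$$

This is a grouping estimator in the sense of Wald (1940). After the $i$th column is divided by $2^{l_i}$, the system is strictly diagonally dominant, so it has a unique solution.

**Definition 2.** Put $\Lambda=(\log n)^{P+2}$. Call $l$ admissible if $\max_i|l_i|\le\log^2n$ and $N(l)\ge\Lambda^2$. The selected set $\hat M$ consists of the lags $k$ such that

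$$2^{l_k}\hat\theta_k(l)>\Lambda\Big\{1+\frac{\bar R(l)}{\sqrt{N(l)}}\Big\} \tag{3}$$

for some admissible $l$.

The first term on the right covers the bias from $g$, and the second covers the noise. The rule depends only on the data and on $P$.

**Theorem 3.** *Assume* A1 *and* A2.

(a) *Uniformly over $\theta\in[0,\infty)^P$ and $g\in\mathcal G$, the probability that $\hat M$ contains a lag $k$ with $\theta_k=0$ is $O(1/\log n)$.*

(b) *Assume also* A3. *Let $\theta=\theta^0+n^{-\beta}w$, where $\beta>0$ and $w\in[0,\infty)^P$ is fixed and vanishes on $M$. Then $\Pr(k\in\hat M)\to1$, uniformly in $g\in\mathcal G$, for every $k\in M$ and for every $k$ with $w_k>0$ and $\beta<1/\gamma_k$.*

Taking $w=0$ gives $\Pr(\hat M=M)\to1$ for every model that satisfies A1–A3.

To compare the bounds, consider testing $\theta=\theta^0$ against $\theta=\theta^0+n^{-\beta}e_j$. Let $\beta_j^{o}$ be the supremum of the $\beta>0$ for which both error probabilities can tend to zero when $g$ is known. Let $\beta_j$ be the corresponding supremum when they must tend to zero uniformly over $g\in\mathcal G$.

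**Corollary 1.** *Under* A1–A3 *and* B1, *for every $j\notin M$,*

$$\beta_j^{o}=\frac1{\min(\alpha_j,2)},\qquad \beta_j=\frac1{\min(\alpha_j,\kappa+2)} .$$

*The two exponents are equal if and only if $\alpha_j\le2$, that is, if and only if the information at lag $j$ is infinite.*

## 5. Further Discussion

For the linear lags, the moment conditions on the observations and the initial variance estimate in Avramidis (2005) can therefore both be removed. The nonparametric lags need not be selected first. Heavier tails make the problem easier, and Theorem 2 shows how far this improvement goes.

There is a change of regime at $m=4$. Suppose that $d$ divides $j$ and that $g$ is unknown. A coefficient $b$ stands out from $g$ only when $Y_{t-j}^2$ exceeds $1/b$, which has probability of order $b^\kappa$. For $m<4$, the most informative of these times are the rare ones at which all active lags are small; they form a fraction of about $b^{m/2}$. For $m>4$, it is better to average over all such times, each of which carries information of order $b^2$.

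The results have the following limits. We determine exponents, not logarithmic factors, and the threshold $\Lambda$ is chosen for the proof rather than for practice. Theorem 3(b) treats weak coefficients of a common order. Bounded innovations are excluded by A2, and we do not select the arguments of $g$. Finally, suppose that lag $j$ is known not to enter an otherwise unknown $g$. The exponent is still $1/\alpha_j$ when $\alpha_j\le2$, by Theorems 2(a) and 3, but we do not determine it when $\alpha_j>2$.

## 6. Examples

In both examples the innovations are standard normal.

**Example 1.** Let $M=\{1\}$ and $j\ge2$. Then $\kappa$ solves $(\theta_1^0)^\kappa E|\epsilon_t|^{2\kappa}=1$, and $\alpha_j=\kappa+1/2$. The information is finite exactly when $\theta_1^0<(\pi/8)^{1/3}\approx0.732$. A finite sixth moment would require $\theta_1^0<15^{-1/3}\approx0.405$. Table 1 gives the exponents.

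Table 1. Critical exponents for Example 1.

| $\theta_1^0$ | $\kappa$ | $\beta_j^{o}$ ($g$ known) | $\beta_j$ ($g$ unknown) |
|---|---|---|---|
| $15^{-1/3}$ | 3 | 1/2 | 2/7 |
| $3^{-1/2}$ | 2 | 1/2 | 2/5 |
| $(\pi/8)^{1/3}$ | 3/2 | 1/2 | 1/2 |
| $1$ | 1 | 2/3 | 2/3 |
| $\pi/2$ | 1/2 | 1 | 1 |

**Example 2.** In an integrated model the coefficients sum to one and $\kappa=1$. If $M=\{1,\dots,m\}$ and $j>m$, then $\beta_j=2/(2+m)$ for $m\le4$, and $\beta_j=1/3$ for $m\ge4$. If instead $M=\{2\}$ and $\theta_2^0=1$, then $\beta_3=1$ while $\beta_4=2/3$. Adjacent lags can thus have different selection rates.

## Appendix

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $t$ or the choice of $g\in\mathcal G$. Congruences are modulo $d$, and $\theta_i=0$ for $i>P$.

Put $\Pi(t,t)=1$ and, for $u<t$,

$$\Pi(u,t)=\sum_{u=t_0<\dots<t_k=t}\ \prod_{h=1}^k\theta_{t_h-t_{h-1}}\epsilon_{t_{h-1}}^2 ,$$

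where the sum includes all $k\ge1$. Let $g_u$ be the value of $g$ at time $u$. Iterating (1) back to time $s$ gives

$$\sigma_t^2=\sum_{u=s+1}^t\Pi(u,t)\Big(g_u+\sum_{i\ge u-s}\theta_iY_{u-i}^2\Big). \tag{4}$$

This holds for all $s<t$ in a stationary solution, and for $0\le s<t$ with zero starting values.

Using a two-sided innovation sequence, define $V_t=\sum_{u\le t}\Pi(u,t)$ and $W_t=V_t\epsilon_t^2$. A superscript $0$ indicates $\theta=\theta^0$. Thus $W_t^0$ is the squared process of A3. With zero starting values, (4) gives $Y_t^2\le g_+W_t$. For a stationary solution with $\theta=\theta^0$, letting $s\to-\infty$ in (4) gives

$$g_-V_t^0\le\sigma_t^2\le g_+V_t^0 , \tag{5}$$

because the terms containing $Y_{u-i}^2$ tend to zero in probability.

We use the following form of Theorems 3 and 4 of Kesten (1973); see also Basrak, Davis and Mikosch (2002). Let $(A_t,D_t)$ be i.i.d. with all moments finite, where $A_t$ is a $p\times p$ matrix with positive entries and $D_t$ is a nonnegative, nonzero vector. Suppose that:

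- the top Lyapunov exponent is negative;
- the logarithms of the spectral radii of the positive matrices in the support of $A_1$ generate a dense subgroup of $\mathbb R$;
- $E(\min_i\sum_jA_{1,ij})^a\ge p^{a/2}$ for some $a>0$.

Then $\lim_N N^{-1}\log E\|A_N\cdots A_1\|^\kappa=0$ has a unique positive root $\kappa$. Each coordinate of the stationary solution of $U_t=A_tU_{t-1}+D_t$ has a tail asymptotic to a positive multiple of $x^{-\kappa}$.

**Lemma 1.** *Under* A2 *and* A3 *there is $\kappa>0$ with the following properties.*

(a) *For $x\ge1$, $cx^{-\kappa}\le\Pr(W_t^0>x)\le Cx^{-\kappa}$.*

(b) *For $0<r<\kappa$ there is $\rho<1$ such that $E\Pi(u,t)^r\le C\rho^{t-u}$ and $EW_t^r\le C$ for all $\theta$ in a neighbourhood of $\theta^0$.*

(c) *If $0<r<\kappa$, $\theta=\theta^0+bw$ with $w\ge0$ fixed, and $b\ge0$ is small, then $E(W_t-W_t^0)^r\le Cb^r$.*

**Proof.** (a) The restrictions of $W^0$ to the residue classes modulo $d$ are independent ARCH processes with lag set $M/d$. So we may assume $d=1$. The vector $(W^0_t,\dots,W^0_{t-p+1})$ satisfies an affine recursion whose matrix is the companion matrix with first row $\epsilon_t^2(\theta_1^0,\dots,\theta_p^0)$. This matrix is primitive.

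For a large fixed $N$, the entries of the $N$-step matrix are therefore nonzero polynomials in the $\epsilon_t^2$, with nonnegative coefficients and no constant term. Its minimal row sum has unbounded support, and its spectral radius ranges over an interval. Kesten's theorem applies to the $N$-step recursion.

(b) By (a), $E(V_t^0)^r<\infty$. Dominated convergence gives $E\Pi^0(u,t)^r\to0$ as $t-u\to\infty$. Now let $A_t$ be the $P\times P$ companion matrices. For large $N$, each entry of $A_N\cdots A_1$ is at most $C\epsilon_v^2\sum_{u=1}^P\Pi(u,v)$ for some $v\in(N-P,N]$. Hence $E\|A_N\cdots A_1\|^r<1/2$ at $\theta^0$ for some $N$.

By continuity, this inequality persists near $\theta^0$. Independence and submultiplicativity then give geometric decay of $E\|A_t\cdots A_{u+1}\|^r$. The identity $\Pi(u,t)\epsilon_t^2=\epsilon_u^2(A_t\cdots A_{u+1})_{11}$ gives the first bound. The second follows by summation, using subadditivity for $r\le1$ and Minkowski's inequality for $r>1$.

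(c) The variable $W_t$ is a power series in $b$ with nonnegative coefficients. So $W_t-W_t^0\le(b/b_0)W_t|_{b=b_0}$ for $b\le b_0$. Apply (b) with $b_0$ small. ∎

A *path* is an increasing sequence of integers whose steps lie in $M$.

**Lemma 2.** *If $t-u$ is a sufficiently large multiple of $d$, there are $m$ paths from $u$ to $t$ with pairwise disjoint interiors.*

**Proof.** Assume $d=1$, and choose $N_0$ so that every integer at least $N_0$ is a sum of elements of $M$. Let $t-u>m(N_0+2p+1)$. By Menger's (1927) theorem for directed graphs, it suffices to find a path avoiding any given set $F$ of fewer than $m$ intermediate vertices.

The elements of $M$ are distinct modulo $p$, so the $m$ rays $\{u+i+ap:a\ge0\}$, $i\in M$, are disjoint. One of them avoids $F$. Likewise, one of the rays $\{t-i-ap:a\ge0\}$ avoids $F$.

Between $u$ and $t$ there are $N_0+2p$ consecutive integers outside $F$. The first ray meets the first $p$ of these integers, and the second ray meets the last $p$. The two meeting points are at least $N_0$ apart, so a path inside this run joins them. ∎

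**Lemma 3.** *Assume* A1–A3 *and $\theta=\theta^0$, with either a stationary solution or zero starting values. Let $j\notin M$ and $0\le r_1<\kappa$, and let $r_2=0$ or $0<r_2<\nu_j$. Then*

$$\sup_tE\big(|Y_{t-j}|^{2r_1}\xi_{t,j}^{r_2}\big)\le C .$$

**Proof.** The case $r_2=0$ follows from Lemma 1(b). Otherwise $d$ divides $j$. Take a large fixed multiple $T>j$ of $d$, and put

$$\mathcal U=\{u\equiv t:\ t-T-p<u\le t-T\}.$$

By (4), $Y_{t-j}^2\le H\max(1,\max_{u\in\mathcal U}Y_u^2)$, where $H$ is a fixed polynomial in at most $T$ squared innovations. In particular, $H$ has all moments. With zero starting values we may drop the indices $u\le0$.

For $u\in\mathcal U$, take the $m$ paths of Lemma 2. Iterating (1) along any one of them shows that $\sigma_t^2$ is at least $cY_u^2$ times the product of the squared innovations in its interior. The geometric mean of these $m$ bounds is

$$\sigma_t^2\ge cY_u^2G_u,\qquad G_u=\prod_v|\epsilon_v|^{2/m},$$

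where $v$ runs over all interior vertices. These vertices are distinct and later than $u$. So $G_u$ is independent of $Y_u$. Since $\varphi$ is bounded, $EG_u^{-r}<\infty$ for $r<m/2$.

Using also $\sigma_t^2\ge g_-$, we obtain

$$|Y_{t-j}|^{2r_1}\xi_{t,j}^{r_2}\le CH^{r_1+r_2}\Big(1+\sum_{u\in\mathcal U}|Y_u|^{2r_1}G_u^{-r_2}\Big).$$

By independence, the bracket has a bounded moment of some order greater than one. Hölder's inequality completes the proof. ∎

**Proof of Theorem 1.** Any $r<\alpha_j$ can be written as $r_1+r_2$ with $r_1,r_2$ as in Lemma 3. Since $\xi_{t,j}\le Y_{t-j}^2/g_-$, the lemma gives $E\xi_{t,j}^r<\infty$. All the remaining assertions follow from Markov's inequality once we prove

$$\Pr(\xi_{t,j}\ge cx)\ge cx^{-\alpha_j},\qquad x\ge1. \tag{6}$$

If $d$ does not divide $j$, then $W_{t-j}^0$ and $V_t^0$ are independent. So (6) follows from (5) and Lemma 1(a).

Let $d$ divide $j$. Take $T$ and $\mathcal U$ as in Lemma 3, and put $L=\max_{u\in\mathcal U}Y_u^2$. Consider the event that

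- $L\ge x$;
- $\epsilon_{t-i}^2\le1/x$ for every $i\in M$;
- $1\le\epsilon_v^2\le2$ for all other $v\in(t-T,t)$.

Its probability is at least $cx^{-\kappa-m/2}$. On this event, $\sigma_v^2\le CL$ for all $v\equiv t$ in $(t-T,t)$. Hence $\sigma_t^2\le g_++CL/x\le CL/x$.

Start from the index at which $L$ is attained and take a step of length $p$. Continue along any path to $t-j-p$, which is possible for large $T$, and finish with a step of length $p$. All vertices after the first lie in $(t-T,t)$, and none is of the form $t-i$ with $i\in M$. Therefore $Y_{t-j}^2\ge cL$, which proves (6). ∎

**Proof of Theorem 2.** We use the Hellinger process argument of Kabanov, Liptser and Shiryaev (1986), which is short in this setting. Expectations are taken under the law with $\theta=\theta^0$. Let $p_t$ and $q_t$ be the conditional densities of $Y_t$ under the two laws, and put

$$h_t^2=1-\int\sqrt{p_tq_t},\qquad U_t=\sqrt{q_t(Y_t)/p_t(Y_t)}-1 .$$

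Then $E(U_t|\mathcal F_{t-1})=-h_t^2$ and $E(U_t^2|\mathcal F_{t-1})=2h_t^2$. Suppose that $\sum_{t\le n}Eh_t^2\to0$. Then $\sum U_t^2\to0$ in $L^1$, and the martingale $\sum(U_t+h_t^2)$ tends to zero in $L^2$. Hence the likelihood ratio $\prod(1+U_t)^2$ tends to one in probability, and the total variation distance tends to zero.

Write the two conditional variances as $\sigma_t^2$ and $\sigma_t^2(1+z_t)$; below, $z_t\ge0$. By B1, the square root of the scale family is Lipschitz in $L^2$ as a function of the logarithm of the scale. Therefore $h_t^2\le C\min(1,z_t^2)$.

(a) Here $z_t=b\xi_{t,j}$. Choose $r<\min(\alpha_j,2)$ with $r\beta>1$. Lemma 3 gives $\sum Eh_t^2\le Cnb^r\to0$.

(b) Fix a smooth $\tau$ on $[0,\infty)$ with $0\le\tau(z)\le z$, with $\tau(z)=z$ for $z\le1$, and with $\tau$ constant for $z\ge2$. Put

$$\tau_n(y)=\frac{\tau(by^2\log n)}{\log n}.$$

This function and each of its derivatives tend to zero uniformly. Lemma 3 applies to $g+\tau_n$ on replacing $g_+$ by $g_++1$. We have

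$$0\le z_t\le b\xi_{t,j}\,1\{bY_{t-j}^2\log n>1\}.$$

Since $\gamma_j=\kappa+\min(\nu_j,2)$, we can choose $r_1,r_2$ as in Lemma 3 with $r_2\le2$ and $(r_1+r_2)\beta>1$. Then

$$\min(1,z_t^2)\le(b\xi_{t,j})^{r_2}(bY_{t-j}^2\log n)^{r_1},$$

and so $\sum Eh_t^2\le Cnb^{r_1+r_2}(\log n)^{r_1}\to0$. ∎

**Proof of Theorem 3(a).** Put $s(l)=1+\sum_i\theta_i2^{l_i}$. If $X_t\in B_h(l)$, then $cs(l)\le\sigma_t^2\le Cs(l)$, with constants depending only on $P$, $g_-$ and $g_+$. Consider the martingale with increments

$$1\{X_t\in B_h(l)\}\,\sigma_t^2(\epsilon_t^2-1)/s(l).$$

Stopped at the $2^a$th visit to $B_h(l)$, it has second moment at most $C2^a$. Let $\Lambda_1=(\log n)^{P+1}$. By Doob's inequality, the stopped martingale exceeds $\Lambda_12^{(a-1)/2}$ in absolute value with probability at most $C/\Lambda_1^2$.

There are $O((\log n)^{2P+1})$ relevant triples $(l,h,a)$. Hence there is an event $\Omega_n$ of probability $1-O(1/\log n)$ on which, for all admissible $l$ and all $h$,

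$$|\bar R_h-\bar X_h^T\theta|\le g_++\Lambda_1s(l)/\sqrt{N(l)} .$$

Since $\Lambda_1/\sqrt{N(l)}\le1/\log n$, the same martingale bound gives $cs(l)\le\bar R(l)\le Cs(l)$ for large $n$.

The matrix $(\bar X_{h,i}/2^{l_i})_{h,i}$ has diagonal entries at least $2P$ and other entries in $[1,2)$. Its inverse therefore has norm at most $1/2$ on $\ell^\infty$. From (2), on $\Omega_n$,

$$2^{l_k}|\hat\theta_k(l)-\theta_k|\le C\big\{1+\Lambda_1\bar R(l)/\sqrt{N(l)}\big\}. \tag{7}$$

For large $n$ this is below the threshold in (3). So no lag with $\theta_k=0$ is selected. ∎

**Proof of Theorem 3(b).** By (7), it suffices to show that, with probability tending to one, some admissible $l$ satisfies

$$\theta_k2^{l_k}\ge\Lambda^2\big\{1+s(l)/\sqrt{N(l)}\big\}. \tag{8}$$

Write $b=n^{-\beta}$ and fix a small $\eta\in(0,\beta/3)$. We choose a level $x$ and a damping factor $z$ according to four cases.

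| Case | Lag | $x$ | $z$ |
|---|---|---|---|
| (i) | $k\in M$ | $n^{3\eta}$ | $1$ |
| (ii) | $w_k>0$, $d\mid k$, $m\le4$ | $n^\eta/b$ | $b$ |
| (iii) | $w_k>0$, $d\mid k$, $m>4$ | $n^\eta/b$ | $1$ |
| (iv) | $w_k>0$, $d\nmid k$ | $n^\eta/b$ | $1$ |

In every case $n^{3\eta}\le x\le n^\eta/b$.

*Step 1: reaching the level $x$.* Call $u$ a *launch time* if $Y_u^2\ge x$ and, for all $v\in(u-P,u]$,

$$Y_v^2\le xn^\eta,\qquad\text{and}\qquad Y_v^2\le n^{2\eta}\ \text{ if }v\not\equiv u .$$

Take $r<\kappa$ so close to $\kappa$ that $(xn^\eta)^{-r}=o(x^{-\kappa})$. By Lemma 1(b) and Markov's inequality,

$$\max_{v\le n}Y_v^2\le n^{2/r} \tag{9}$$

with probability tending to one. Let $T_n=\lceil\log^2n\rceil$ and $u=s+T_n$. We claim that

$$\Pr(u\text{ is a launch time}\mid\mathcal F_s)\ge cx^{-\kappa}\quad\text{on }\Big\{\max_{v\le s}Y_v^2\le n^{2/r}\Big\}. \tag{10}$$

To prove this, define $W_v$ and $W_v^0$ using an independent copy of the innovations up to time $s$. They are then independent of $\mathcal F_s$. By (4) and Lemma 1(b),

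$$g_-(W_v^0-1)\le Y_v^2\le g_+W_v+1,\qquad u-P<v\le u,$$

except with a conditional probability smaller than every power of $1/n$.

The event $\{W_u^0\ge1+x/g_-\}$ is independent of the variables $W_v^0$ with $v\not\equiv u$. So, with probability at least $cx^{-\kappa}$, it occurs and all those variables with $u-P<v<u$ are at most $n^\eta$. For a small fixed $c_1>0$, Lemma 1(b) and (c) give

$$\Pr(W_v>c_1xn^\eta)+\Pr(W_v-W_v^0>c_1n^{2\eta})\le C(xn^\eta)^{-r}+C(bn^{-2\eta})^r=o(x^{-\kappa}).$$

Together these bounds prove (10).

*Step 2: from a launch time to a group.* Fix $T>P$ with $T\equiv k$, so large that $T-k-p$ is a positive sum of elements of $M$. For a launch time $u$, put $t=u+T$. Define nominal values by $y_v=Y_v^2$ for $v\le u$ and

$$y_v=z_v\Big(1+\sum_i\theta_iy_{v-i}\Big),\qquad u<v<t,$$

where $z_v=z$ if $t-v\in M$, and $z_v=1$ otherwise. Put $l_i=\lfloor\log_2y_{t-i}\rfloor$. The vector $l$ is $\mathcal F_u$-measurable. Since $z\le y_v\le Cxn^\eta$ for $u<v<t$, we have $\max_i|l_i|\le\log^2n$ for large $n$.

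For each $h$,

$$\Pr\{X_t\in B_h(l)\mid\mathcal F_u\}\ge cz^{m/2}. \tag{11}$$

Indeed, require successively that $Y_v^2\in[y_v,2y_v)$ for $u<v<t-P$, and that $Y_{t-i}^2$ lie in the $i$th side of $B_h(l)$ for $i=P,\dots,1$. If the earlier requirements hold, then $\sigma_v^2$ is within constant factors of $y_v/z_v$. The next requirement is then $\epsilon_v^2\in[a,2a)$ for some $a\in[cz_v,Cz_v]$. By A2, this has conditional probability at least $cz_v^{1/2}$, and (11) follows.

There is a path from $u$ to $t-k-p$, which extends to $t-k$ by a step of length $p$. None of its vertices is damped, so $y_{t-k}\ge cx$. Hence $\theta_k2^{l_k}\ge c\theta_kx$.

In case (ii), the values at the lags in $M$ are at most $Cbxn^\eta=Cn^{2\eta}$, because they are damped. In case (iv), the indices $t-i$, $i\in M$, are not congruent to $u$. Values at indices not congruent to $u$ start below $n^{2\eta}$, and the weak lags add at most $Cbxn^\eta$ at each of the $T$ steps. So these values too are at most $Cn^{2\eta}$. Consequently $s(l)\le Cn^{2\eta}$ in cases (ii) and (iv), while $s(l)\le Cxn^\eta$ in all cases. In summary,

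$$\theta_k2^{l_k}\ge cn^\eta,\qquad \frac{s(l)}{\theta_k2^{l_k}}\le\begin{cases}Cn^\eta&\text{in cases (i), (ii), (iv)},\\ Cn^\eta/b&\text{in case (iii)}.\end{cases} \tag{12}$$

*Step 3: counting visits.* We use the following Chernoff bound. If each of $N'$ trials has conditional success probability at least $\pi$ given the past, then at least $N'\pi/2$ succeed, except with probability $e^{-N'\pi/8}$.

Divide the sample into consecutive blocks of length $T_n+T$, and in each block examine the time $T_n$ steps after its start. Count the block as a success if this is a launch time, or if the bound in (9) has failed before the block starts. By (9), (10) and the Chernoff bound, there are at least $cnx^{-\kappa}/\log^2n$ launch times among those examined, with probability tending to one. Some vector $l$ is then produced by at least

$$N'=\big\lfloor cnx^{-\kappa}(\log n)^{-2P-2}\big\rfloor$$

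of them.

For each fixed $l$ and $h$, apply (11) and the Chernoff bound to the first $N'$ examined launch times that produce $l$. If there are fewer, complete the sequence with artificial successes. For small $\eta$, the quantity $N'z^{m/2}$ grows as a power of $n$; this is checked below. A union bound over $l$ and $h$ thus shows that, with probability tending to one, some $l$ satisfying (12) has

$$N(l)\ge n^{1-o(1)}x^{-\kappa}z^{m/2}.$$

In case (i), the right side is $n^{1-3\eta\kappa-o(1)}$. In cases (ii) and (iv), it is $n^{1-\beta\gamma_k-\eta\kappa-o(1)}$. In case (iii), it is $b^{-2}n^{1-\beta\gamma_k-\eta\kappa-o(1)}$. In the last three cases $\beta\gamma_k<1$. For small $\eta$ we therefore have $N(l)\ge n^{3\eta}$ in all cases, and $N(l)\ge n^{3\eta}/b^2$ in case (iii). So $l$ is admissible, and (12) implies (8) for large $n$. ∎

**Proof of Corollary 1.** Theorem 2(b) with $g\equiv g_-$ gives $\beta_j\le1/\gamma_j$. Theorem 3 gives the reverse inequality. Theorem 2(a) gives $\beta_j^o\le1/\min(\alpha_j,2)$. If $\alpha_j\le2$, then $\gamma_j=\alpha_j$, and this bound is attained by $\hat M$.

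It remains to construct a test for known $g$ when $0<\beta<1/2$. Let $I_t=1\{X_t\in[1,2)^P\}$ and

$$\Psi=\sum_{t\le n}I_t\Big(\frac{Y_t^2}{X_t^T\theta^0+g_t}-1\Big).$$

Under the null hypothesis, $\Psi$ is a martingale with variance $O(n)$. Under the alternative, it is such a martingale plus a drift of at least $cn^{-\beta}\sum I_t$.

Consider the times that are multiples of $P+1$. By Lemma 1(b) and Markov's inequality, with probability tending to one, at least half of them have their last $P$ squares below $\log n$. From such a state, the next $P$ squares lie in $[1,2)$ with conditional probability at least $c(\log n)^{-P/2}$. The Chernoff bound gives $\sum I_t\ge n^{1-o(1)}$ with probability tending to one. So the test that rejects when $\Psi>\sqrt n\log n$ has both errors tending to zero.

Finally, if $\alpha_j>2$, then $\gamma_j>2$ and the two exponents differ. By Theorem 1, this is exactly the case of finite information. ∎
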